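# Beyond RM²: The Message Cost of Multi-dimensional Counting Queries under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RM² mechanism of Luo et al. answers range queries and data cubes under shuffle differential privacy with polylogarithmic error and $1+o(1)$ messages per user, provided that the domain is somewhat smaller than the number $n$ of users. In one dimension, an extra round removes this proviso. We show that in two or more dimensions, no number of rounds does. We assume information-theoretic privacy with constant $\varepsilon\le1$, inverse-polynomial $\delta$, polynomial domain size, and failure probability $1/n$. For range queries on $[B]^2$ with $B^2\ge n\log^3n$, and any constant budget strictly between $r$ and $r+1$ messages per user ($r\ge1$ an integer), the optimal maximum error is
$$\tilde\Theta\Big(\min\big\{n^{1/(2r+2)},\ (B^2/n)^{1/(2r-2)}\big\}\Big),$$
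where the second term is omitted for $r=1$. The lower bound allows arbitrary interaction, and two rounds attain it. When $B^d\ge n^{1+\Omega(1)}$, polylogarithmic error requires $\Omega(\log n/\log\log n)$ messages in every fixed dimension $d\ge2$, which is tight for $d=2$. Finally, a constant number of equal-dimensional cuboids, over equal-sized attributes and with nearly $n$ cells each, require one message per cuboid for polylogarithmic error.

**Key Words and Phrases:** Differential privacy; Shuffle model; Range query; Data cube; Lower bound

## 1 Introduction

The accuracy available under differential privacy (DP) [8] depends on whom the users trust.

- In the *central model*, a curator sees the raw data, and a count can be released with error $\tilde O(1)$. (The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n$.)
- In the *local model*, nobody is trusted, and the error of a count is $\Omega(\sqrt n)$ [5].
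- In the *shuffle model* [7], users trust only an anonymous channel. Nearly central accuracy is often possible, and the main cost is the number of messages to be anonymized.

Luo, Yu, Dong, Xu, Yang, and Yi [14] studied this cost for workloads of counting queries. They gave three ways to run the matrix mechanism [12] in the shuffle model:

1. The *straw-man* sends one real message for each strategy query that contains the user's value.
2. *RM²* sends a single real message, but needs noise messages for every element of the domain. For range queries on $[B]^d$, it sends $1+\tilde O(B^d/n)$ messages per user.
3. *Domain reduction* spends one round shrinking a large one-dimensional domain, after which RM² needs only $1+o(1)$ messages.

Multi-dimensional domains quickly outgrow $n$, so one would like to extend the third technique to them. This is plausible, because with enough messages two shuffle rounds can simulate any central mechanism [3]. We show that such an extension is impossible, and determine what can be achieved instead in two dimensions.

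### 1.1 Our Contributions

For $d\ge2$ and an integer $r\ge1$, define
$$\alpha_d(r)=\min\Big\{n^{\frac{d-1}{2(r+d-1)}},\ (B^d/n)^{\frac1{2r-2}}\Big\},$$
omitting the second term when $r=1$. The following summary uses the parameter assumptions of the abstract.

1. Section 3 proves a message lower bound for general workloads, in terms of the false-positive rate of the workload when used as a Bloom filter. The protocol may use any number of rounds, messages of any length, and unlimited non-anonymous communication.
2. Section 4.1 applies it to range queries with $B^d\ge n\log^{d+1}n$. A constant budget below $r+1$ messages forces error $\tilde\Omega(\alpha_d(r))$. In particular, once the domain exceeds $n$ by this polylogarithmic factor, the error with $1+o(1)$ messages jumps to $\tilde\Omega(n^{1/4})$ or more.
3. Section 4.2 applies it to $s$ distinct $t$-dimensional cuboids with nearly $n$ cells each. A constant budget below $s$ messages forces polynomial error, so the straw-man is optimal.
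4. Section 5 gives a two-round mechanism for $d=2$ with $r+o(1)$ messages and error $\tilde O(\alpha_2(r))$, for every $r\le\log n$.

For $d\ge3$ we prove no matching upper bound.

| Mechanism | Rounds | Error | #Messages/user |
|---|---|---|---|
| Straw-man [14] | 1 | $\tilde O(1)$ | $(1+\log B)^2+\tilde O(B^2/n)$ |
| RM² [14] | 1 | $\tilde O(1)$ | $1+\tilde O(B^2/n)$ |
| Range tree with [13] on each level | 1 | $\tilde O(1)$ | $O(\log^2n)$ |
| Theorem 5.2 | 2 | $\tilde O(n^{1/(2r+2)})$ | $r+o(1)$ |
| Theorem 4.2 (lower bound) | any | $\tilde\Omega(n^{1/(2r+2)})$ | constant below $r+1$ |
| Corollary 5.3 (optimal) | $\ge2$ | $\tilde O(1)$ | $\Theta(\log n/\log\log n)$ |

Table 1. Two-dimensional range queries with $n\le B\le n^{O(1)}$.

### 1.2 Related Work

Ghazi et al. [10] answered range queries with polylogarithmic error and polylogarithmically many messages. They also proved an $\tilde\Omega(n^{1/4})$ error bound for large-domain frequency estimation with exactly one message per user. That bound disappears with $1+o(1)$ messages [13], so it does not constrain RM².

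Lower bounds for one-round protocols with several messages are known for selection and parity learning [6], the common element problem [3], and vector mean estimation [1]. These arguments isolate one user's messages among those of all $n$ users, losing about $\log n$ bits per message. They therefore give only constant bounds when values have $O(\log n)$ bits, as they do here. Bounds through pan-privacy [2] assume robustness to dropouts and do not depend on the message count. The power of interaction with many messages was shown in [3, 11].

We borrow two ideas for the lower bound. Privacy limits mutual information [15], and independence given a transcript limits the accuracy of a sum [5]. A shuffler destroys that independence. We restore it between *blocks* of users, at a price that can be as low as $O(\log\log n)$ bits per message. Dyadic boxes of equal volume are classical hard queries, and our $\log n/\log\log n$ bound parallels Pătraşcu's bound for range counting data structures [16].

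Our mechanism combines range trees of large fan-out [4] with the frequency oracle of [13], and with the domain reduction and RM² of [14].

## 2 Preliminaries

### 2.1 Notation

User $i\in[n]$ holds a value $X_i$ in a finite domain $U$, and $X=(X_1,\dots,X_n)$. Logarithms are base 2, and all random variables are discrete. Throughout, $n$ is sufficiently large, $\varepsilon\in(0,1]$ and the dimension $d$ are constants, $\delta=n^{-\Theta(1)}$, $|U|\le n^{O(1)}$, and $B$ is a power of two.

### 2.2 Differential Privacy

A protocol has a finite number of rounds. In each round, the analyzer first sends each user an arbitrary message. Each user then computes a multiset of *anonymous* messages and a *signed* message from her value, her coins, and what she has received. The analyzer gets the signed messages with their senders, and the multiset union of the anonymous ones. Users may keep state and run different programs. Their coins are independent, so they share no secrets in advance.

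The *view* $V$ consists of the analyzer's coins and everything it receives. The protocol is $(\varepsilon,\delta)$-DP if, for all datasets $x,x'$ differing in one value and all sets $S$,
$$\Pr[V\in S\mid x]\le e^\varepsilon\Pr[V\in S\mid x']+\delta .$$
Let $M$ be the total number of anonymous messages. The protocol uses *$m$ messages per user* if $\mathbb E M\le mn$ on every dataset. Signed messages are free in our lower bounds, and our mechanism does not use them.

The next lemma is a form of the standard information bound for DP (cf. [15]).

**Lemma 2.1.** *Let $X$ be uniform on $U^n$ and let $V$ be $(\varepsilon,\delta)$-DP. Let $F(x,v)\ge0$ have average at most 1 over $x\in U^n$ for every $v$. Then $\Pr[F(X,V)\ge2^{\lambda n}]\le6/\lambda$ for all $\lambda>0$.*

*Proof.* Fix all values except $X_i$. Let $P_u$ be the law of $V$ when $X_i=u$, and let $\bar P$ be the average of these laws. For $S_u=\{v:P_u(v)>2e^\varepsilon\bar P(v)\}$, privacy gives
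$$P_u(S_u)\le e^\varepsilon\bar P(S_u)+\delta\le P_u(S_u)/2+\delta,$$
so $P_u(S_u)\le2\delta$. Since $P_u\le|U|\bar P$ everywhere,
$$I(X_i;V\mid X_{-i})\le\log(2e^\varepsilon)+2\delta\log|U|\le5.$$
The values are independent, so $I(X;V)\le\sum_iI(X_i;V\mid X_{-i})\le5n$.

Let $X'$ be uniform and independent of $V$. The variational inequality for relative entropy gives
$$\mathbb E\log(1+F(X,V))\le I(X;V)+\log\mathbb E[1+F(X',V)]\le5n+1.$$
Markov's inequality finishes the proof. □

We also use the integer case of the Kolmogorov–Rogozin inequality.

**Lemma 2.2 ([9]).** *There is an absolute constant $C_0$ such that, for independent integer-valued random variables $Y_j$,*
$$\max_y\Pr\Big[\sum_jY_j=y\Big]\le C_0\Big(\sum_j\big(1-\max_y\Pr[Y_j=y]\big)\Big)^{-1/2}.$$

### 2.3 Counting Queries and RM²

A counting query is a nonempty set $q\subseteq U$, and its answer is $c(q)=|\{i:X_i\in q\}|$. A protocol has *error $\alpha$ with failure probability $\beta$* on a workload if, on every dataset, all its answers are within $\alpha$ of the truth with probability at least $1-\beta$. We always take $\alpha\ge1$ and $\beta\le1/2$.

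**Lemma 2.3 (RM² [14, Theorems 4.1 and 4.2]).** *Consider a workload on a public domain of size $D\le n$, with each element in at most $h$ queries. Let $h$ and $1/\varepsilon'\ge1$ be at most polylogarithmic in $n$, and let $\delta'=n^{-\Theta(1)}$. There is a one-round $(\varepsilon',\delta')$-DP protocol with error $\tilde O(1)$, failure probability $n^{-2}$, and $1+O\big(Dh^3\log n/(\varepsilon'^2n)\big)$ messages per user.*

This is RM² on the two-layer DAG that joins each query to its elements, which has $O(Dh)$ nodes and edges. Each node gets independent binomial noise $z$ of mean $O(h^2\log n/\varepsilon'^2)$. The analyzer receives $c(\{u\})+z_u$ copies of each element $u$, and $z_q+\sum_{u\in q}z_u$ copies of each query $q$. This view is equivalent to the private counts $c(\{u\})+z_u$ and $c(q)-z_q$.

## 3 A Lower Bound for General Workloads

Fix a workload $\boldsymbol A$. The *closure* of a set $Y\subseteq U$ consists of all $u\in U$ such that every query containing $u$ meets $Y$. It contains $Y$, grows with $Y$, and is determined by the exact answers on $Y$. The *false-positive rate* $\pi_{\boldsymbol A}(k)$ is the expected fraction of $U$ in the closure of $k$ independent uniform values.

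The following informal example, which ignores polylogarithmic factors, shows why this quantity matters.

**Example 3.1.** Take the three two-dimensional cuboids of $[D]^3$, with $D^2\approx n$. Divide the users into $\sqrt D$ blocks of size $k=D^{3/2}$, and label each anonymous message with its sender's block. A label costs $\frac12\log D$ bits.

Given the labels, the blocks are independent. A sum of independent terms can be known accurately only if almost all of its terms are known exactly. Hence the labels essentially reveal the three cuboids of each block.

A block occupies a $D^{-1/2}$ fraction of each cuboid, so its closure has density about $D^{-3/2}$. We have thus learned $\frac32\log D$ bits about each user. The unlabeled view supplies only $O(1)$ bits per user, so there must be three labels per user. Labeling messages with individual senders, at $2\log D$ bits each, would show only that $3/2$ are needed. △

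### 3.1 Statement

Fix a constant $\theta\in(0,1)$. Our lower bounds apply when an integer $r\ge1$ satisfies
$$m\le(1-\theta)(1-\beta)(r+1).\tag{1}$$
For $\beta=o(1)$, every constant $m<r+1$ satisfies (1) for some $\theta$. For arbitrary $m$ and $\beta\le1/2$, one may take $\theta=1/2$ and $r=\max\{1,\lfloor4m\rfloor\}$.

**Theorem 3.1.** *Let $\boldsymbol A$ have $Q$ queries, where $Q\alpha^2\log n\le n$. Suppose an $(\varepsilon,\delta)$-DP protocol with any number of rounds satisfies (1) and answers $\boldsymbol A$ with error $\alpha$. Then, for every $k\in[n]$,*
$$(Cn/k)^r\ \ge\ 1/\pi_{\boldsymbol A}(k),$$
*where $C$ depends only on $\theta$.*

### 3.2 Labeling the Messages

Let $X$ be uniform on $U^n$. Partition the users into $K=\lceil n/k\rceil$ fixed blocks of size at most $k$. A user is *quiet* if she sends at most $r$ anonymous messages in the whole execution. Let $E$ be the set of quiet users, let $E_j$ be its part in block $j\in[K]$, and let $E_0=[n]\setminus E$.

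The *labeled view* $Z$ consists of $V$, the set $E$, and the multiset of anonymous messages sent by each $E_j$ in each round. Given $V$ and $E$, it has at most
$$2^MK^{r|E|}\tag{2}$$
possible values: choose which messages came from quiet users, and assign a block to each of these at most $r|E|$ messages.

**Lemma 3.2.** *Conditioned on $Z=z$, the tuples $(X_i)_{i\in E_j}$, for $j=0,\dots,K$, are mutually independent.*

*Proof.* The value $z$ fixes the sets $E_j$ and every message sent by the analyzer. *Replay* a user by feeding her the analyzer's messages recorded in $z$. Her replayed behavior depends only on her own value and coins.

Let $\mathcal E_j$ be the event that the replayed users of $E_j$ produce the signed messages, the quiet or non-quiet statuses, and the per-round multisets recorded for them in $z$. If $Z=z$, then all $\mathcal E_j$ hold and the analyzer's coins are as recorded. Conversely, suppose these conditions hold. By induction on the rounds, the execution coincides with the replay, so $Z=z$.

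Thus $\{Z=z\}$ is an intersection of events that depend on disjoint groups of independent variables. Conditioning on it keeps the groups independent. □

### 3.3 Reconstructing the Blocks

*Proof of Theorem 3.1.* Write $\pi=\pi_{\boldsymbol A}(k)$ and $\gamma=\theta/4$. The constants $C_1,C_2$ below depend only on $\theta$.

*Step 1: Good labeled views.* Call an execution *successful* if its error is at most $\alpha$ and $M\le(1-\theta/2)(r+1)n$. By (1) and Markov's inequality, the bound on $M$ fails with probability at most
$$(1-\beta)\frac{1-\theta}{1-\theta/2}\le(1-\beta)(1-\theta/2).$$
So success has probability at least $(1-\beta)\theta/2\ge\gamma$.

Call $z$ *good* if success has probability at least $\gamma/2$ given $Z=z$. Then $Z$ is good with probability at least $\gamma/2$. As $z$ determines $M$, a good $z$ satisfies the bound on $M$. Each non-quiet user sends at least $r+1$ messages, so a good $z$ has $|E|\ge\theta n/2$.

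*Step 2: Most block answers are predictable.* Condition on a good $z$. Let $Y_{j,q}$ be the number of users in $E_j$ with a value in $q$, so that $c(q)=\sum_{j=0}^KY_{j,q}$. Let $\hat Y_{j,q}$ be a most likely value of $Y_{j,q}$ given $z$.

The analyzer's answer is fixed by $z$, and at most $3\alpha$ integers lie within $\alpha$ of it. Hence $c(q)$ takes some value with conditional probability at least $\gamma/(6\alpha)$. Lemmas 3.2 and 2.2 give
$$\sum_j\Pr[Y_{j,q}\ne\hat Y_{j,q}\mid z]\le(6C_0\alpha/\gamma)^2 .$$
Sum over $q$ and apply Markov's inequality. With conditional probability at least $1/2$, at most $g=2Q(6C_0\alpha/\gamma)^2$ predictions are wrong. Therefore the event

> $\mathcal G$: $Z$ is good and at most $g$ predictions are wrong

has probability at least $\gamma/4$.

A *correction* consists of a block $j\in[K]$, a query, and a value in $\{0,\dots,n\}$. There are at most $2n^3$ corrections. Since $Q\alpha^2\log n\le n$, the number of lists of at most $g$ corrections is at most $(2n^3+1)^g\le2^{C_1n}$.

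*Step 3: Block answers locate the values.* A *description* is a labeled view of positive probability with $M\le(r+1)n$, together with a list of at most $g$ corrections. By (2), at most
$$J_E=2^{(r+1+C_1)n}K^{r|E|}$$
descriptions extend a given pair $(v,E)$.

A description $\sigma$ yields corrected predictions $y_{j,q}$. Let $S_\sigma\subseteq U^n$ be the set of datasets $x$ such that $y_{j,q}>0$ whenever $j\in[K]$, $i\in E_j$, and $x_i\in q$. Let $\mu(S_\sigma)=|S_\sigma|/|U|^n$.

Let $\pi_i$ be the density of the closure of all the values in user $i$'s block, so that $\mathbb E\pi_i\le\pi$. On $\mathcal G$, some description $\sigma$ extending $Z$ has $y_{j,q}=Y_{j,q}$ for all $j\in[K]$ and all $q$. Then $S_\sigma$ constrains each user of $E_j$ to the closure of the values of $E_j$, and leaves $E_0$ unconstrained. Thus
$$X\in S_\sigma\quad\text{and}\quad\mu(S_\sigma)\le\prod_{i\in E}\pi_i\le\pi^{|E|}\,2^{\sum_{i\in[n]}\pi_i/\pi},\tag{3}$$
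where we used $y\le2^y$. The last exponent has mean at most $n$, so it exceeds $8n/\gamma$ with probability at most $\gamma/8$.

*Step 4: Applying privacy.* Define
$$F(x,v)=\sum_{E\subseteq[n]}\frac1{2^nJ_E}\sum_{\sigma}\frac{\mathbf 1[x\in S_\sigma]}{\mu(S_\sigma)},$$
where $\sigma$ ranges over the descriptions extending $(v,E)$ with $S_\sigma\neq\emptyset$. For every $v$, the average of $F$ over $x$ is at most 1. By Lemma 2.1, $F(X,V)\ge2^{49n/\gamma}$ has probability less than $\gamma/8$.

Some outcome in $\mathcal G$ therefore avoids both exceptional events. For that outcome, (3) gives
$$2^{49n/\gamma}>F(X,V)\ge2^{-(r+2+C_1+8/\gamma)n}\,(K^r\pi)^{-|E|}.$$
Hence $(K^r\pi)^{|E|}\ge2^{-C_2rn}$. Since $|E|\ge\theta n/2$, we get $K^r\pi\ge2^{-2C_2r/\theta}$. The theorem follows from $K\le2n/k$. □

**Remark.** The proof needs the accuracy and message guarantees only on uniformly random data. The difficulty thus remains even when the data distribution is known in advance.

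## 4 Applications

### 4.1 Multi-dimensional Range Queries

We select a small set of boxes with a low false-positive rate.

**Lemma 4.1.** *Let $N=2^L$ with $2\le N\le B^d$. There is a workload $\boldsymbol A$ of at most $dLN$ boxes in $[B]^d$ such that*
$$\pi_{\boldsymbol A}(k)\le\frac N{\min\{B,N\}^d}\qquad\text{for }1\le k\le\frac N{4(L+1)^d}.$$

*Proof.* Let $\ell=\min\{L,\log B\}$, so that $\ell\le L\le d\ell$. A *shape* is a vector $(a_1,\dots,a_d)\in\{0,\dots,\ell\}^d$ with sum $L$. It *reads* the leading $a_j$ bits of coordinate $j$, and so partitions the domain into $N$ boxes.

Put $s=d\ell-L$. We choose $s+1$ shapes, each of which, after the first, reads exactly one bit that no earlier shape reads. The first is arbitrary. To continue, pick a coordinate in which only $i-1<\ell$ bits have been read. At least $L-i+1$ leading bits have been read in the other coordinates. So there is a shape that reads $i$ bits of this coordinate and $L-i$ previously read bits elsewhere. Let $\boldsymbol A$ consist of the $(s+1)N\le dLN$ boxes of these shapes.

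Fix a point $u$. For a point $y$, let $T(y)$ be the set of chosen shapes under which $y$ and $u$ share a box. This set is determined by the lengths, capped at $L$, of the $d$ common prefixes of $y$ and $u$. It thus has at most $(L+1)^d$ possible values. A nonempty set $T$ of chosen shapes reads at least $L+|T|-1$ bits, so a uniform $y$ satisfies
$$\Pr[T(y)=T]\le(2/N)\,2^{-|T|}.$$
If $u$ is in the closure of $k$ samples, then some $j\ge1$ distinct samples have nonempty sets that cover all $s+1$ shapes. The sizes of these sets sum to at least $s+1$. A union bound over $j$, the samples, and their sets gives
$$\pi_{\boldsymbol A}(k)\le2^{-(s+1)}\sum_{j\ge1}\Big(\frac{2k(L+1)^d}N\Big)^j\le2^{-s}=\frac N{\min\{B,N\}^d}.\qquad\square$$

**Theorem 4.2.** *Let $d\ge2$ and $B^d\ge n\log^{d+1}n$. Every $(\varepsilon,\delta)$-DP protocol for range queries on $[B]^d$ that satisfies (1), with any number of rounds, has error*
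$$\alpha=\Omega\big(\alpha_d(r)/\log^{d+1}n\big).$$
*The hidden constant does not depend on $r$.*

*Proof.* Let $N=2^L$, $L\in\mathbb Z$, be the largest power of two not exceeding $n/(d\alpha^2\log^2n)$. Let $k=\lfloor N/(4(2\log n)^d)\rfloor$. If $k=0$, then $\alpha=\Omega(\sqrt n/\log^{d/2+1}n)$, which suffices because $\alpha_d(r)\le\sqrt n$.

Otherwise Lemma 4.1 applies, and its workload has $Q\alpha^2\log n\le n$. For a suitable constant $C'\ge1$, Theorem 3.1 gives
$$\kappa^r\ge\frac{\min\{B,N\}^d}N,\qquad\text{where }\kappa=\frac{C'n\log^dn}N=O(\alpha^2\log^{d+2}n).$$
There are two cases.

- If $N\le B$, then $\kappa^r\ge N^{d-1}\ge(n/\kappa)^{d-1}$, so $\kappa\ge n^{(d-1)/(r+d-1)}$.
- If $N>B$, then $\kappa^{r-1}\ge B^d/(C'n\log^dn)$. For $r=1$ this contradicts the assumption on $B$. For $r\ge2$ it gives $\kappa\ge(B^d/n)^{1/(r-1)}/(C'\log^dn)$.

In both cases $\alpha^2=\Omega(\alpha_d(r)^2/\log^{2d+2}n)$. □

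**Corollary 4.3.** *If $d\ge2$ and $B^d\ge n^{1+\Omega(1)}$, then polylogarithmic error with failure probability at most $1/2$ requires $\Omega(\log n/\log\log n)$ messages per user, in any number of rounds.*

*Proof.* Apply Theorem 4.2 with $r=\max\{1,\lfloor4m\rfloor\}$ and $\theta=1/2$, noting that $\alpha_d(r)\ge n^{\Omega(1/r)}$. □

### 4.2 Data Cubes

Consider a table with $d$ attributes, each with domain $[D]$. A $t$-dimensional *cuboid* fixes $t$ attributes and has one query, or cell, for each of their $D^t$ value combinations. For a constant number $s$ of such cuboids, the straw-man has error $\tilde O(1)$ with $s+\tilde O(D^t/n)$ messages [14]. RM² replaces $s$ by 1, but pays for the $D^d$ cells of the base cuboid. When the base cuboid is too large, it can be impossible to save even one message.

**Theorem 4.4.** *Fix $s\ge2$ distinct $t$-dimensional cuboids, and let $\eta=1/(ts^2)$. If $D^t\ge n^{1-\eta}$, then every $(\varepsilon,\delta)$-DP protocol for these cuboids with $m\le(1-\theta)(1-\beta)s$ has error greater than $n^{\eta/3}$, in any number of rounds.*

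*Proof.* By restricting the attributes, assume that $D=\lceil n^{(1-\eta)/t}\rceil$. Suppose $\alpha\le n^{\eta/3}$. Then $Q=sD^t$ satisfies $Q\alpha^2\log n\le n$. Take $k=\lfloor D^{t-1/s}\rfloor$.

If a point $u$ is in the closure of $k$ samples, choose for each cuboid a sample in the same cell as $u$. Either these $s$ samples are distinct, or one sample serves two cuboids and so agrees with $u$ on at least $t+1$ attributes. Hence
$$\pi_{\boldsymbol A}(k)\le(k/D^t)^s+s^2k/D^{t+1}\le(1+s^2)/D.$$
Also $n/k\le2n^\eta D^{1/s}$. Theorem 3.1 with $r=s-1$ gives $n^{\eta(s-1)}=\Omega(D^{1/s})$. This is false for large $n$, because
$$\eta(s-1)=\frac{1-1/s}{ts}<\frac{1-\eta}{ts}.\qquad\square$$

**Remark.** Let $n^{1-\eta}\le D^t\le n^{1-\Omega(1)}$ and $\beta=1/n$. The optimal number of messages for polylogarithmic error is then $s\pm o(1)$. For all $t$-way marginals this is $\binom dt\pm o(1)$, although the workload has only $o(n)$ queries and a record has only about $(d/t)\log n$ bits.

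## 5 A Matching Mechanism in Two Dimensions

By Theorem 4.2, one reduced domain is not enough in two dimensions. We build $r$ of them, and each user sends one real message in each. We have not optimized the logarithmic factors.

### 5.1 Rough Counts

The first round runs a subsampled version of the frequency oracle of [13].

**Lemma 5.1.** *There is a one-round $(\varepsilon/2,\delta/2)$-DP protocol with $O(1/\log n)$ messages per user whose estimates satisfy, with probability $1-n^{-2}$,*
$$|\hat c(R)-c(R)|\le\Lambda\sqrt{c(R)+1}\quad\text{for all rectangles }R\subseteq[B]^2,\tag{4}$$
*where $\Lambda=O(\log^6n)$.*

*Proof.* Each point lies in $h=(1+\log B)^2$ dyadic rectangles. Let $\rho=1/\log n$, and let $\tau$ be a large constant times $\log n$. Let $W$ be the power of two in $(\rho n/(2\tau),\rho n/\tau]$. Fix a pairwise independent family of hash functions from dyadic rectangles to $[W]$.

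With probability $\rho$, a user picks one of her $h$ rectangles $R$ and a hash function $f$ uniformly, and sends $(f,f(R))$. She also sends $\mathrm{Poisson}(\tau W/n)$ uniformly random pairs $(f,y)$ as noise. This is at most $2\rho$ messages in expectation.

For privacy, consider all the noise together with one user's real message, if any. Adding the other real messages is post-processing. Let $N_R$ count the pairs with $f(R)=y$. The noise contributes $\mathrm{Poisson}(\tau)$ to $N_R$. Adding a real message for $R$ multiplies the probability of each outcome by $N_R/\tau$. So, relative to noise alone, the likelihood ratio for the value $u$ is
$$1-\rho+\frac\rho h\sum_{R\ni u}\frac{N_R}\tau .$$
Take two values $u,u'$. Under either one, with probability $1-\delta/2$, all of the at most $2h$ relevant counts lie in $(1\pm\varepsilon/8)\tau$. The two likelihoods are then within a factor $e^{\varepsilon/2}$.

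For a dyadic rectangle $R$, set
$$\hat c(R)=\frac h\rho\sum_{(f,y)}\frac{\mathbf 1[f(R)=y]-1/W}{1-1/W},$$
summing over all received messages. A real message for $R$ contributes 1 to the sum. Any other message contributes a term of mean 0 and variance $1/(W-1)$. So the estimate is unbiased.

Condition on the number of noise messages, which is at most $2\tau W$ except with probability $n^{-\omega(1)}$. The sum then has one independent term for each user and each noise message. These terms are bounded by 1 and have total variance $O(c(R)+\tau)$. Bernstein's inequality and a union bound give error $O(\log^4n\sqrt{c(R)+1})$ for all dyadic rectangles. Every rectangle is a disjoint union of $O(\log^2n)$ dyadic ones, and we add their estimates. □

### 5.2 Reducing to $r$ Domains

Assume that (4) holds, and let $\phi=\log^{13}n\ge16\Lambda^2$. For every threshold $t\ge\phi$,
$$\hat c(R)\ge t\Rightarrow c(R)\ge t/2,\qquad\hat c(R)<t\Rightarrow c(R)\le2t.$$

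We use the top-down procedure of [14]. To *split an axis at threshold $t$*, start from $[B]$ and repeatedly halve every non-singleton interval whose estimated count is at least $t$. On the first axis, the count of an interval $I$ means $c(I\times[B])$. On the second axis, within a slab $I\times[B]$, the count of $J$ means $c(I\times J)$. Splitting has three properties:

- **(a)** Each part is a singleton or has count at most $2t$.
- **(b)** A lower threshold gives a refinement.
- **(c)** An interval of count $c$ reached by the procedure ends up in at most $1+2c\log B/t$ parts. Indeed, at most $2c/t$ intervals are halved at each depth inside it.

Let $b=n^{1/(r+1)}$ and $\mathcal P_0=\{[B]\}$. For $i\in[r]$, obtain $\mathcal P_i$ by splitting the first axis at threshold $\phi b^{r+1-i}$. For each $I\in\mathcal P_{i-1}$, build a grid on the slab $I\times[B]$:

- Its *columns* are the parts of $\mathcal P_i$ inside $I$.
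- Its *rows* come from splitting the second axis within the slab at threshold $\phi b$.

The cells of these grids partition $[B]^2$ and form the $i$-th reduced domain.

Each $I\in\mathcal P_{i-1}$ is a singleton or has count at most $2\phi b^{r+2-i}$. By (c), its grid has at most $1+4b\log B$ columns. The total number of rows in the grids of the $i$-th domain is at most
$$|\mathcal P_{i-1}|+\frac{2n\log B}{\phi b}\le1+\frac{4n\log B}{\phi b}.$$
Since $1\le b\le\sqrt n$, each reduced domain has size
$$O(n\log^2n/\phi).\tag{5}$$

**A variant for smaller $B$.** Suppose $r\ge2$ and $\sqrt n\le B\le n/\phi$. We may instead let $b$ be the least power of two with $b^{r-1}\ge\phi B^2/n$. For $i\in[r]$, let $\mathcal P_i$ consist of the dyadic intervals of length $\min\{B,b^{r-i}\}$. Build the grids as before, except that the grid for $i=1$ has $B$ singleton rows.

That grid has at most $\max\{B,B^2/b^{r-1}\}\le n/\phi$ cells. For $i\ge2$, each grid has at most $b$ columns and there are at most $B$ columns in total. By (c), there are at most $B+2n\log B/\phi$ cells. So (5) holds again.

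### 5.3 Running RM² in the Reduced Domains

If some reduced domain exceeds the bound (5), the analyzer stops. Otherwise it publishes all $r$ domains. In the second round, the users run Lemma 2.3 on each domain with budget $(\varepsilon/(2r),\delta/(2r))$. The queries are the products of a dyadic run of columns and a dyadic run of rows within one grid, so $h=O(\log^2n)$. Every contiguous subgrid is a disjoint union of $O(\log^2n)$ such queries.

**Theorem 5.2.** *Let $B^2\ge n$ and $1\le r\le\log n$. There is a two-round $(\varepsilon,\delta)$-DP protocol for range queries on $[B]^2$ with $r+O(1/\log n)$ messages per user, error $\tilde O(\alpha_2(r))$, and failure probability $1/n$. The hidden factors do not depend on $r$.*

*Proof.* Privacy follows from adaptive composition [8]. By Lemma 2.3 and (5), the second round uses
$$r+O(r^3h^3\log^3n/\phi)=r+O(1/\log n)$$
messages per user. The first round adds $O(1/\log n)$. All $r+1$ accuracy guarantees hold together with probability at least $1-(r+1)/n^2\ge1-1/n$.

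By inclusion–exclusion, it suffices to answer queries $[1,x]\times[1,y]$. Let $x_0=0$. For $i\in[r]$, let $x_i$ be the largest right endpoint in $\mathcal P_i$ that is at most $x$, or 0 if there is none. The query is the disjoint union of the pieces $(x_{i-1},x_i]\times[1,y]$ for $i\in[r]$, and a last piece $(x_r,x]\times[1,y]$.

A nonempty interval $(x_{i-1},x_i]$ is a run of columns in one grid of the $i$-th domain. This is clear for $i=1$. For $i\ge2$, it holds because the part of $\mathcal P_{i-1}$ starting at $x_{i-1}+1$ extends beyond $x$. The $i$-th piece is therefore a contiguous subgrid, which RM² counts with error $\tilde O(1)$, plus a leftover rectangle inside one row.

If the leftover is nonempty, its row is not a singleton, so it has count at most $2\phi b$ by (a). Likewise, the last piece is empty or lies in a non-singleton part of $\mathcal P_r$, so it has count at most $2\phi b$. In the variant, the last piece is always empty.

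We estimate these at most $r+1$ remaining rectangles by $\hat c$. Although they depend on the first round, (4) holds for all rectangles simultaneously. The total error is thus at most
$$\tilde O(r)+(r+1)\Lambda\sqrt{2\phi b+1}=\tilde O(\sqrt b).$$

The first construction gives error $\tilde O(n^{1/(2r+2)})$, and the variant gives $\tilde O((B^2/n)^{1/(2r-2)})$. We use the better one. If $r\ge2$ and the variant is unavailable because $B>n/\phi$, then $n<\phi^2B^2/n$, and the first bound is already $\tilde O(\alpha_2(r))$. □

**Corollary 5.3.** *Consider range queries on $[B]^2$ with failure probability $1/n$ and any allowance of two or more rounds.*

1. *If $B^2\ge n\log^3n$ and $m\in(r,r+1)$ is a constant, where $r\ge1$ is an integer, then the optimal error with $m$ messages per user is $\tilde\Theta(\alpha_2(r))$.*
2. *If $B^2\ge n^{1+\Omega(1)}$, then for every sufficiently large constant $a$, the optimal number of messages per user for error $\log^an$ is $\Theta(\log n/\log\log n)$.*

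*Proof.* Part 1 combines Theorems 4.2 and 5.2. Part 2 combines Corollary 4.3 with Theorem 5.2 for $r=\lceil\log n/\log\log n\rceil$. □

## 6 Conclusions

Up to polylogarithmic factors, the condition $B^d\le n$ under which RM² answers multi-dimensional range queries accurately with $1+o(1)$ messages is necessary, however many rounds are used. Beyond that point, we determined the trade-off between messages and error in two dimensions. We also found data cubes on which the straw-man cannot be improved.

Three questions remain open:

1. Is $\alpha_d(r)$ the right error for $d\ge3$ and every $r$?
2. What is the optimal error for $s$ cuboids with fewer than $s$ messages? Theorem 4.4 shows that it is polynomial, but we have not optimized the exponent.
3. Can the logarithmic factors in Theorem 5.2 be reduced enough to make the mechanism practical?
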